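\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qs}{\mathsf{Q}^{\star}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\tr}{^{\rm T}}

\begin{document}

\title{A Short Convergence Proof for Rate-Constrained Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-constrained federated learning (RC-FED) compresses gradients with an entropy-constrained scalar quantizer. Hamidi and Bereyhi state an $\mathcal{O}(1/t)$ bound on its optimality gap. Their argument combines an imported descent lemma, a bound on client divergence, and a high-rate approximation of the distortion. This work gives an elementary proof that treats a whole communication round as one gradient step and needs no rate-distortion theory. Under the Gaussian gradient model of RC-FED, taken conditionally on the broadcast model, or under a weaker two-moment condition, we obtain the stated bound with a smaller constant. The one exception is mini-batch training with a single local iteration. There the stated bound is false, and we supply the missing term. We also show that a probabilistic hypothesis on the quantization error cannot be avoided.
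\end{abstract}

\noindent\textbf{Index Terms---} Federated learning, scalar quantization, convergence analysis, incremental subgradient methods.

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model on data that stay with its clients \cite{mcmahan}. A round has three stages: ($i$) the clients download the model, ($ii$) each of them runs $e$ gradient iterations, and ($iii$) the PS averages what they upload. RC-FED \cite{rcfed} shortens the uploads by means of a quantizer designed under a constraint on the entropy-coded rate.

The guarantee for this scheme, \cite[Theorem~1]{rcfed}, is that the optimality gap decays as $1/t$ for smooth and strongly convex losses. This work derives that guarantee directly from the definitions of convexity and smoothness.

\subsection{Related Work}
The closest study is \cite{rcfed}, which contains the only argument for the theorem that we know of. Like the analysis of UVeQFed \cite{uveqfed}, it follows \cite{li} in tracking an averaged model through every local iteration. It imports the descent inequality \cite[Lemma~1]{li}, which requires zero-mean noise, and bounds the two error terms by separate lemmas. The first lemma yields a factor $(e-1)^2$, whereas the theorem states $e-1$. The second rests on a high-rate approximation for a single gradient entry. We use none of these three results.

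Our main idea comes from incremental subgradient methods, where a full cycle of steps is compared with its starting point using only convexity and bounded gradients \cite{nedic}. Round-by-round analyses of FL that use smoothness for this comparison appear in \cite{fedpaq,scaffold}. They have other step sizes and constants, and the drift term in \cite{scaffold} decays faster than ours. Describing a quantizer by its mean and relative second moment is standard \cite{qsgd,fedpaq}, and our final induction adapts the usual one \cite{li}. The authors in \cite{biased} show that biased compressors can stall distributed gradient descent. Removing the bias by a random rotation is proposed in \cite{drive,eden}.

\subsection{Contributions}
The statement in \cite{rcfed} needs interpretation. It assumes strong convexity together with gradients bounded on all of $\mathbb{R}^d$. No function has both properties \cite{nguyen}, so the literal statement is vacuously true. We make no use of this, and require the bound only along the run, as in \cite{li}. We also make explicit the Gaussian model that \cite{rcfed} adopts in its Section~3.1 and Lemma~2 but leaves out of the theorem.

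Our results are the following: ($i$) for $e\ge2$, and for $e=1$ with exact gradients, we prove the stated bound from a single recursion. The step sizes and the linear factor $e-1$ are unchanged, and the rate term turns out to be unnecessary. ($ii$) For $e=1$ with mini-batch gradients, we disprove the stated bound and prove it with an added variance term. ($iii$) We show that without a probabilistic model RC-FED can stall away from the optimum, and that a shared random rotation makes our hypothesis hold exactly.

\paragraph{Notation}
We write $\bw[i]$ for entry $i$ of a vector $\bw$, $\|\bw\|$ for its Euclidean norm, $\one$ for the all-ones vector, and $[K]$ for $\{1,\dots,K\}$. The letter $e$ counts local iterations, and $\mathrm{e}$ is Euler's number.

\section{Preliminaries}
The $K$ clients have losses $f_k:\mathbb{R}^d\to\mathbb{R}$, and the PS seeks the minimizer $\bth^\star$ of $f=\frac1K\sum_{k\in[K]}f_k$. A round starts with a broadcast model $\bw$. Client $k$ then runs
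\begin{align}\label{eq:local}
\bw_{k,0}=\bw,\qquad \bw_{k,j+1}=\bw_{k,j}-h_j\bg_{k,j},\qquad 0\le j<e,
\end{align}
with step sizes $h_j>0$. Given the past, $\bg_{k,j}$ has mean $\nabla f_k(\bw_{k,j})$. We call the gradients \emph{exact} if $\bg_{k,j}=\nabla f_k(\bw_{k,j})$.

\paragraph{Universal Quantization}
Let $Z\sim\mathcal{N}(0,1)$. The RC-FED quantizer $\Qs$ divides $\mathbb{R}$ into at most $2^b$ intervals, called cells. It has rate $\mathsf{R}$ and distortion $\MSE=\E\{(Z-\Qs(Z))^2\}$. The rate constraint affects the choice of cells, which will not matter here. The levels obey Lloyd's centroid rule \cite{lloyd}, that is, $\Qs(Z)$ is the conditional mean of $Z$ given its cell. Hence,
\begin{align}\label{eq:centroid}
\E\{\Qs(Z)\}=0,\qquad \E\{\Qs(Z)^2\}=\E\{Z\,\Qs(Z)\}=1-\MSE.
\end{align}

\paragraph{Reconstruction}
A gradient $\bg$ whose entries have mean $\mu$ and standard deviation $\sigma$ is recovered at the PS as
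\begin{align}\label{eq:recon}
\breve{\bg}[i]=\mu+\sigma\,\Qs\big((\bg[i]-\mu)/\sigma\big),
\end{align}
with $\breve{\bg}=\mu\one$ if $\sigma=0$. Entropy coding is lossless and plays no further role.

\section{One Round of Rate-Constrained FL}
The proof needs two facts about the scheme: ($i$) two moments of the reconstruction, and ($ii$) the total step size of a round.

\subsection{Gradient Quantization}
By the \emph{Gaussian model} we mean that, given $\bw$, $\mu$ and $\sigma$, each entry of a local gradient $\bg=\bg_{k,j}$ has law $\mathcal{N}(\mu,\sigma^2)$. The entries need not be independent. By \eqref{eq:centroid}, $\breve{\bg}[i]$ then has conditional mean $\mu$ and conditional second moment at most $\mu^2+\sigma^2$. In particular,
\begin{align}\label{eq:M}
\E\{\breve{\bg}-\bg\mid\bw\}=\mathbf{0},\qquad \E\|\breve{\bg}\|^2\le3\,\E\|\bg\|^2 .
\end{align}
Nothing else about the quantizer is used.

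The Gaussian model is an idealization; for instance, it makes the mean gradient a multiple of $\one$. It gives \eqref{eq:M} with $1$ in place of $3$. We allow the factor $3$ so as to cover, for arbitrary gradients, every unbiased quantizer whose mean squared error is at most $2\|\bg\|^2$. This includes the per-entry distortion $\frac{\pi\mathrm{e}}{6}\sigma^22^{-2\mathsf{R}}$ used in \cite{rcfed}, since $\pi\mathrm{e}/6<2$ and the empirical variance satisfies $d\sigma^2\le\|\bg\|^2$.

\subsection{Gradient Accumulation}
Let $\eta_t$ be a decreasing learning rate. For $t\ge1$, let $\tau<t$ index the latest broadcast before $t$, so that $\bw=\bth_\tau$. The global model is
\begin{align}\label{eq:global}
\bth_t=\bw-\frac1K\sum_{k\in[K]}\sum_{j=0}^{n-1}h_j\breve{\bg}_{k,j}.
\end{align}
The index $t$ in \cite{rcfed} can be read in two ways. If it counts local iterations, as in the proof there, then $n=t-\tau$ and $h_j=\eta_{\tau+j}$. If it counts rounds, then $\tau=t-1$, $n=e$ and $h_j=\eta_\tau$. We cover both readings by using only
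\begin{align}\label{eq:clock}
t-\tau\le n\le e,\qquad \eta_t\le h_j\le\eta_\tau .
\end{align}
The total step size is denoted by $S=\sum_{j<n}h_j$.

\section{Convergence Analysis}
We work with the assumptions of \cite{rcfed}, with the first two imposed only along the run. For every client $k$ and every round:
\begin{itemize}
\item[(A-I)] $\E\|\bg_{k,j}\|^2\le\zeta_k^2$ for all $j$, and $\E\|\nabla f_k(\bth_t)\|^2\le\zeta_k^2$ for all $t$.
\item[(A-II)] $\E\|\bg_{k,j}-\nabla f_k(\bw_{k,j})\|^2\le\xi^2$ for all $j$. This follows from the second-moment bound in \cite{rcfed}, and exact gradients allow $\xi=0$.
\item[(A-III)] $f_k(\bv')\le f_k(\bv)+(\bv'-\bv)\tr\nabla f_k(\bv)+\frac L2\|\bv'-\bv\|^2$ for all $\bv,\bv'$.
\item[(A-IV)] $f_k(\bv')\ge f_k(\bv)+(\bv'-\bv)\tr\nabla f_k(\bv)+\frac\rho2\|\bv'-\bv\|^2$ for all $\bv,\bv'$, where $\rho>0$.
\end{itemize}
The optimality gap, the heterogeneity gap and the average gradient bound are
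\[
\Delta_t=\E\{f(\bth_t)\}-f(\bth^\star),\qquad
\Gamma=f(\bth^\star)-\frac1K\sum_{k\in[K]}\min f_k\ge0,\qquad
\zeta^2=\frac1K\sum_{k\in[K]}\zeta_k^2 .
\]

\begin{theorem}\label{th:main}
Suppose that (A-I) to (A-IV) hold, together with the Gaussian model or, more generally, \eqref{eq:M}. Take $\gamma=\max\{8L/\rho,e\}-1$ and $\eta_t=\frac{2}{\rho(t+\gamma)}$. Then, for all $t\ge0$,
\begin{align}\label{eq:main}
\Delta_t\le\frac{L}{2(t+\gamma)}\max\Big\{\frac{4B}{\rho^2},\ \gamma\,\E\|\bth_0-\bth^\star\|^2\Big\},
\qquad
B=\begin{cases}6L\Gamma+3\xi^2,& e=1,\\ 8(e-1)\zeta^2,& e\ge2.\end{cases}
\end{align}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The bound stated in \cite[Theorem~1]{rcfed} is \eqref{eq:main} with $\gamma+1$ in place of $\gamma$ inside the maximum, and with $B$ replaced by
\[
C=\frac{\pi\mathrm{e}}{6K}\sum_{k\in[K]}\sigma_{k,t}^2\,2^{-2\mathsf{R}}+6L\Gamma+8(e-1)\zeta^2,
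\]
where $\sigma_{k,t}$ is the standard deviation used by client $k$ at time $t$. All three terms are nonnegative. Thus $B\le C$, and the stated bound follows, whenever $e\ge2$ or the gradients are exact. In the remaining case it holds with $C+3\xi^2$ in place of $C$.

\section{Examples}
The first two examples show that the qualifications above cannot be removed. The third realizes \eqref{eq:M} for arbitrary gradients. The proof of Theorem~\ref{th:main} does not depend on this section. We write $\Phi(\bg)$ for the reconstruction \eqref{eq:recon} with the empirical $\mu$ and $\sigma$.

\paragraph{Mini-batch Noise with $e=1$}
Take $K=e=1$, $f(\bth)=\frac12\|\bth\|^2$ and $\bth_0=\mathbf{0}$, so that $L=\rho=1$, $\gamma=7$ and $\Gamma=0$. Let the gradient at time $t$ be $\bth_t+Z_t\one$, with independent scalars $Z_t\sim\mathcal{N}(0,1)$. The iterates are multiples of $\one$, and the Gaussian model holds with $\mu=\bth_t[1]$ and $\sigma=1$. Since $\bth_{t+1}$ is a convex combination of $\bth_t$ and $-\Qs(Z_t)\one$, we have $\E\|\bth_t\|^2\le d$. So (A-I) and (A-II) hold with $\zeta^2=\xi^2=2d$. Now
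\[
\Delta_1=\tfrac{2d}{49}(1-\MSE),
\]
while the stated bound is at most $\pi\mathrm{e}/24$. It therefore fails for large $d$ whenever $\MSE<1$. Empirical normalization does not help: it gives $\sigma=0$ and $\Delta_1=2d/49$, and the stated bound is $0$.

\paragraph{Stalling without a Probabilistic Model}
Fix any $\Qs$ and $e$, and let $K=d>2^b$. The map $\Phi$ commutes with permutations of the entries, with positive scalings, and with adding multiples of $\one$. Choose $\ba\in\mathbb{R}^d$ with distinct entries, and add a multiple of $\one$ so that the entries of $\Phi(\ba)$ sum to zero. Its cyclic shifts $\ba_1,\dots,\ba_d$ satisfy $\sum_k\Phi(\ba_k)=\mathbf{0}$, and $\sum_k\ba_k$ is a multiple of $\one$. Two entries of $\ba_1$ fall in the same cell after normalization; swap them. This preserves $\Phi(\ba_1)$, but $\sum_k\ba_k$ is no longer a multiple of $\one$, and so is nonzero.

Take $f_k(\bth)=\frac12\|\bth+\ba_k\|^2$, exact gradients and $\bth_0=\mathbf{0}$. In a round that starts at $\mathbf{0}$, we have $\bg_{k,j}=\ba_k\prod_{i<j}(1-h_i)$. The product is positive and common to all clients, so the reconstructions cancel. Thus $\bth_t=\mathbf{0}$ and $\Delta_t=\frac12\|\frac1K\sum_k\ba_k\|^2>0$ for all $t$. Yet (A-I) to (A-IV) hold and $C$ is bounded, so the stated bound tends to zero. The entries of $\ba$ may be Gaussian quantiles. A nearly Gaussian histogram is hence no substitute for \eqref{eq:M}.

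\paragraph{Random Rotation}
Following \cite{drive,eden}, let the client and the PS share a fresh, uniformly distributed orthogonal matrix $\bU$ for each gradient. With $\bz\sim\mathcal{N}(\mathbf{0},\mathbf{I}_d)$, set
\[
\alpha=\tfrac1d\E\{\bz\tr\Phi(\bz)\},\qquad
\beta=\tfrac1d\E\|\Phi(\bz)\|^2,\qquad
\breve{\bg}=\alpha^{-1}\bU\tr\Phi(\bU\bg).
\]
For fixed $\bg\ne\mathbf{0}$, the mean of $\breve{\bg}$ is invariant under all orthogonal maps that fix $\bg$, so it is a multiple of $\bg$. The vectors $\bU\bg$ and $\bz$ have uniform directions, independent of their lengths. Positive homogeneity of $\Phi$ then gives $\E\{\bg\tr\breve{\bg}\}=\|\bg\|^2$, hence $\E\{\breve{\bg}\}=\bg$, and also $\E\|\breve{\bg}\|^2=\beta\alpha^{-2}\|\bg\|^2$.

As $d\to\infty$, the empirical mean and standard deviation of $\bz$ tend to $0$ and $1$ in mean square. Since $\Qs$ is bounded and almost everywhere continuous, $\Phi(\bz)[1]\to\Qs(\bz[1])$ in mean square. By symmetry of the entries and \eqref{eq:centroid}, both $\alpha$ and $\beta$ tend to $1-\MSE$. So if $\MSE<2/3$, then $\alpha>0$ and \eqref{eq:M} holds for all large $d$. The one-bit Lloyd quantizer, with $\MSE=1-2/\pi$, already qualifies.

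\section{Conclusion}
This paper obtained the convergence bound of RC-FED by treating each round as one gradient step. The argument shows that ($i$) the quantizer enters only through two moments, which the centroid rule provides in the Gaussian model, and ($ii$) convexity gives the linear dependence on the number of local iterations. For the deterministic quantizer on arbitrary gradients, convergence to the optimum requires a change to the scheme, such as a random rotation.

\section{Proof of Theorem 1}\label{sec:proof}
Write $D_t=\E\|\bth_t-\bth^\star\|^2$. Since $L\ge\rho$, we have $\gamma\ge7L/\rho\ge7$. Strong convexity gives $\rho\|\bth_t-\bth^\star\|\le\|\nabla f(\bth_t)\|$, so (A-I) implies
\begin{align}\label{eq:crude}
D_t\le\zeta^2/\rho^2 .
\end{align}
The theorem rests on one recursion, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:round}
For every $t\ge1$, we have $D_t\le(1-\rho S)D_\tau+BS^2/e$.
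\end{lemma}

Let $V=\max\{4B/\rho^2,\gamma D_0\}$. We show by induction that $D_t\le V/(t+\gamma)$, which is clear for $t=0$. For $t\ge1$, \eqref{eq:clock} gives
\begin{align}\label{eq:S}
\frac{t-\tau}{t+\gamma}\le\frac{\rho S}{2}\le\frac{e}{\tau+\gamma}.
\end{align}
If $\rho S\le1$, then Lemma~\ref{lem:round}, the induction hypothesis and \eqref{eq:S} yield
\[
D_t\le\frac{(1-\rho S)V}{\tau+\gamma}+\frac Ve\Big(\frac{\rho S}{2}\Big)^2
\le\frac{V}{\tau+\gamma}\Big(1-\frac{\rho S}{2}\Big)
\le\frac{V}{t+\gamma}.
\]
If $\rho S>1$, then $7\le\tau+\gamma<2e$ by \eqref{eq:S}. Hence $e\ge2$ and $t+\gamma<3e\le32(e-1)$, and \eqref{eq:crude} gives $D_t\le V/(32(e-1))\le V/(t+\gamma)$.

Finally, (A-III) and $\nabla f(\bth^\star)=\mathbf{0}$ give $\Delta_t\le\frac L2D_t$, which proves \eqref{eq:main}. \qed

\subsection{Proof of Lemma 1}\label{sec:lemma}
Subtract $\bth^\star$ from \eqref{eq:global}, square, and take expectations. In the cross term, conditioning replaces $\breve{\bg}_{k,j}$ by $\bg_{k,j}$, by \eqref{eq:M}, and then by $\nabla f_k(\bw_{k,j})$. In the quadratic term, apply Jensen's inequality with weights $h_j/(KS)$ and then \eqref{eq:M}. The result is
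\begin{align}\label{eq:expand}
D_t\le D_\tau-\frac2K\sum_{k,j}h_j\,\E\{(\bw-\bth^\star)\tr\nabla f_k(\bw_{k,j})\}+\frac{3S}{K}\sum_{k,j}h_j\,\E\|\bg_{k,j}\|^2 .
\end{align}

\paragraph{Case $e=1$}
Here the only local model is $\bw_{k,0}=\bw$, and $S=\eta_\tau\le2/(7L)$. By (A-IV),
\[
\E\{(\bw-\bth^\star)\tr\nabla f(\bw)\}\ge\Delta_\tau+\tfrac\rho2D_\tau .
\]
Applying (A-III) at $\bv=\bw$ and $\bv'=\bw-\nabla f_k(\bw)/L$ gives $\|\nabla f_k(\bw)\|^2\le2L(f_k(\bw)-\min f_k)$. With (A-II), the average of $\E\|\bg_{k,0}\|^2$ over $k$ is thus at most $2L(\Delta_\tau+\Gamma)+\xi^2$. So \eqref{eq:expand} becomes
\[
D_t\le(1-\rho S)D_\tau-2S(1-3LS)\Delta_\tau+(6L\Gamma+3\xi^2)S^2 ,
\]
and the middle term can be dropped because $3LS\le6/7$.

\paragraph{Case $e\ge2$}
For $\bv=\bw_{k,j}$, add the two convexity inequalities
\[
f_k(\bth^\star)\ge f_k(\bv)+(\bth^\star-\bv)\tr\nabla f_k(\bv),\qquad
f_k(\bv)\ge f_k(\bw)+(\bv-\bw)\tr\nabla f_k(\bw)
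\]
to obtain
\[
(\bw-\bth^\star)\tr\nabla f_k(\bv)\ge f_k(\bw)-f_k(\bth^\star)-(\bw-\bv)\tr\big(\nabla f_k(\bw)-\nabla f_k(\bv)\big).
\]
By \eqref{eq:local} and (A-I), $\bw-\bv$ has root-mean-square norm at most $\zeta_k\sum_{i<j}h_i$. The gradient difference has root-mean-square norm at most $2\zeta_k$, since its terms are conditional means of $\bg_{k,0}$ and $\bg_{k,j}$. By the Cauchy--Schwarz inequality, their inner product has mean at most $2\zeta_k^2\sum_{i<j}h_i$. So \eqref{eq:expand} becomes
\[
D_t\le D_\tau-2S\Delta_\tau+4\zeta^2\sum_{i<j<n}h_ih_j+3\zeta^2S^2 .
\]
Now $2\Delta_\tau\ge\rho D_\tau$ by (A-IV), and $2\sum_{i<j<n}h_ih_j=S^2-\sum_{j<n}h_j^2\le(1-1/e)S^2$ because $n\le e$. As $3\le6(1-1/e)$, we conclude that
\[
D_t\le(1-\rho S)D_\tau+8(1-1/e)\zeta^2S^2=(1-\rho S)D_\tau+BS^2/e .
\]
This proves Lemma~\ref{lem:round}. \qed

\end{document}
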